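# The limits of local norm preconditioners for the mixed Hodge Laplacian with a zero-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boon, Kraus, Luber and Lymbery showed that the fitted norms of the mixed Hodge Laplacian $\alpha^{-1}dd^*+d^*d$ can be replaced by local weighted norms without loss of robustness. We ask how much of this survives when a scalar term $\gamma(x)\ge0$ of contrast $K$ is added. We work on the continuous level, with $k$-forms on the unit cube of $\mathbb R^n$ and $1\le k\le n-1$. For each fixed $\alpha$ and the worst $\gamma$, the best condition number attainable by a local block diagonal preconditioner is of exact order $\log K$. The lower bound allows arbitrary matrix-valued weights, and the upper bound is attained by one explicit scalar weight.

Robustness in $\alpha$ then depends on the dimension. The worst case over $\alpha$ is of order $\log K$ for $n=2$, and its order lies between $(\log K)^{3/2}$ and $(\log K)^{7/2}$ for $n=3$. It is at least a power of $K$ for $n\ge4$ and $k\in\{1,n-1\}$.

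*Keywords:* Preconditioning, Hodge Laplacian, fitted norms, high contrast, lower bounds

*MSC 2020:* 65F08, 65N22, 65N30, 42B20, 58A14

## 1. Introduction

A norm in which a system of partial differential equations is uniformly stable yields a robust preconditioner [13]. Its practical value depends on the form of the norm. Weighted Sobolev norms are especially convenient, because they are assembled element by element and lead to standard subproblems [8].

For perturbed saddle point problems, the framework of Hong et al. [9] produces stable *fitted norms*. One of these contains an inverse operator and is therefore nonlocal. Boon, Kraus, Luber and Lymbery [4] removed this inverse for the mixed Hodge Laplacian. They proved that
$$
\mathcal P_w=\begin{bmatrix} w+d^*d&\\ &\alpha+d^*w^{-1}d\end{bmatrix}^{-1}\tag{1.1}
$$
with $w=(1+\alpha)^{-1}$ is robust in the constant $\alpha>0$. They conclude that such a simplification is available in some instances. Our aim is to find out how far it extends, and what it costs once it is no longer free.

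We consider the Hodge Laplace problem with a zero-order term,
$$
(\alpha^{-1}dd^*+d^*d+\gamma)u=f,\qquad 0\le\gamma\in L^\infty,\tag{1.2}
$$
whose mixed discretization is studied in [3]. The coefficient $\gamma$ plays the role of the conductivity in eddy current models and of the inverse permeability in Brinkman models. In both, its contrast $K$ can be very large.

For forms of top degree, which correspond to Darcy flow, weighted norms that are robust in the contrast are known [11, 16]. For the related vorticity form of the Brinkman problem, Vassilevski and Villa [18] give a block diagonal preconditioner that is optimal for constant coefficients. For (1.2) in the intermediate degrees, a constant weight gives the bound $O(K)$. We know of no better general bound for local norms, and of no lower bound that applies to all of them.

Let the domain be the unit cube and let $1\le k\le n-1$. Denote by $\kappa^*(\alpha,K)$ the supremum, over all $\gamma$ of contrast at most $K\ge3$, of the best condition number that a local block diagonal preconditioner achieves for that $\gamma$. Put $t=\max\{\alpha,\alpha^{-1}\}$. We prove that
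$$
\log K\lesssim\kappa^*(\alpha,K)\lesssim\sqrt t\,\log K.\tag{1.3}
$$
Hence no choice of local weights is robust, but a suitable choice loses only a logarithm. The obvious choice $w=\gamma+(1+\alpha)^{-1}$ can lose a factor $K$. For the worst $\alpha$ we obtain:

| Case | Order of $\sup_\alpha\kappa^*(\alpha,K)$ |
|---|---|
| $n=2$ | exactly $\log K$ |
| $n=3$ | between $(\log K)^{3/2}$ and $(\log K)^{7/2}$ |
| $n\ge4$, $k\in\{1,n-1\}$ | at least $K^{1/(8n)}$ |

Moreover, the upper bound in (1.3) is sharp in both parameters when $n\ge3$ and $t\le\log K$, provided that $k=1$, $\alpha\ge1$ or $k=n-1$, $\alpha\le1$.

Several classical ideas enter the proofs. The lower bound reflects the failure of $L^1$ estimates for mixed second derivatives [15], and its geometry is that of homogenization with small obstacles [6]. The weight combines landscape functions and their effective potential inequality [1, 7] with the iteration of Rubio de Francia [17].

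Section 2 fixes the setting. Section 3 defines local norms and gives one sufficient and one necessary condition for their stability. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains conclusions and the questions left open.

## 2. The Hodge Laplace problem with a zero-order term

Let $\Omega=(0,1)^n$, $n\ge2$ and $1\le k\le n-1$. In the notation of [2], set $V=H\Lambda^k(\Omega)$, $Q=H\Lambda^{k-1}(\Omega)$ and $Y=V\times Q$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|v\|_w^2=\int w|v|^2$. Constants in $\lesssim$ and $\eqsim$ depend only on $n$.

The mixed form of (1.2) is the symmetric operator $\mathcal A:Y\to Y'$ given by
$$
\langle\mathcal A(u,p),(v,q)\rangle=a(u,v)+(dp,v)+(u,dq)-\alpha(p,q),\qquad a(u,v)=(\gamma u,v)+(du,dv).
$$
Throughout, $K\ge3$ and
$$
\varepsilon=(1+\alpha)^{-1},\qquad \beta=1+\gamma/\varepsilon,\qquad \ell=\log K,\qquad t=\max\{\alpha,\alpha^{-1}\}.
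$$
We say that $\gamma$ has *contrast at most $K$* if $\sup\beta\le K\inf\beta$, with essential extrema. This holds in particular if $\sup\gamma\le K\inf\gamma$.

Let $d^*$ be the $L^2$ adjoint of $d$ and let $X=V\cap\operatorname{dom}d^*$. The two Schur complements of $\mathcal A$ have the quadratic forms
$$
E(v)=a(v,v)+\alpha^{-1}\|d^*v\|^2\quad(v\in X),\qquad
S(q)=\alpha\|q\|^2+\sup_{v\in V}\frac{(v,dq)^2}{a(v,v)}\quad(q\in Q).
$$
We use $S$ only when $\inf\gamma>0$.

Pull-back under the reflections in the faces of $\Omega$ extends a form to an invariant form on the torus $\mathbb T=\mathbb R^n/2\mathbb Z^n$. Tangential traces match across the faces. A form therefore lies in $H\Lambda^j(\Omega)$ exactly when its extension has differential in $L^2(\mathbb T)$. Averaging test forms over the reflections shows that it lies in $\operatorname{dom}d^*$ exactly when its extension has codifferential in $L^2(\mathbb T)$. On the torus,
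$$
\|dv\|^2+\|d^*v\|^2=\|\nabla v\|^2 .\tag{2.1}
$$
Each component of an invariant $k$-form is odd in some variable, so $\|v\|\lesssim\|\nabla v\|$. Since $\varepsilon\le\min\{1,\alpha^{-1}\}$, we get
$$
\varepsilon\big(\|\nabla v\|^2+\|v\|_\beta^2\big)\lesssim E(v)\qquad\forall v\in X.\tag{2.2}
$$

We need two standard tools. Let $M$ be the Hardy–Littlewood maximal operator over cubes, and recall that $\|M\|_{L^p\to L^p}\lesssim(p-1)^{-1}$ for $1<p\le2$.

**Lemma 2.1** (Hytönen [10]). *A Calderón–Zygmund operator $T$ on $\mathbb R^n$ satisfies $\|Tg\|_u\le C_T[u]_{A_2}\|g\|_u$. In particular, $\|Tg\|_u\le C_TL\|g\|_u$ if $Mu\le Lu$.*

Only the second statement is needed; see also [12].

**Lemma 2.2** (Almost orthogonality). *Let $s_j=2^{-j}s_0$. If finitely many functions $u_j$ on $\mathbb T$ or $\mathbb R^n$ satisfy $\|\nabla^mu_j\|\le s_j^{2-m}a_j$ for $m=1,3$, then $\|\nabla^2\sum_ju_j\|^2\lesssim\sum_ja_j^2$.*

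*Proof.* For $i\le j$, integration by parts gives $|(\nabla^2u_i,\nabla^2u_j)|\lesssim 2^{i-j}a_ia_j$. Sum over $i$ and $j$. ∎

## 3. Local norms for the perturbed saddle point problem

### 3.1. Local preconditioners

Let $\|\cdot\|_V$ and $\|\cdot\|_Q$ be Hilbert norms equivalent to the graph norms, with arbitrary constants. Their Riesz maps form a block diagonal preconditioner $\mathcal P:Y'\to Y$, with condition number $\kappa(\mathcal{PA})=\|\mathcal A\|_{Y\to Y'}\|\mathcal A^{-1}\|_{Y'\to Y}$.

**Definition 3.1.** A Hilbert norm on $H\Lambda^j$ is *local* if two forms are orthogonal whenever one vanishes inside, and the other outside, a finite union of axis-parallel boxes. We call $\mathcal P$ local if both norms are local, and we set
$$
\kappa^*(\alpha,K)=\sup_{\gamma\text{ of contrast}\le K}\ \inf_{\mathcal P\text{ local}}\ \kappa(\mathcal{PA}).
$$

Every norm whose square is the integral of a bounded measurable quadratic form in $(v,dv)$ is local. The weights may be anisotropic and may depend on $\alpha$ and on all of $\gamma$ in any way. Some restriction of this kind is needed for a lower bound: if $\inf\gamma>0$, the fitted norms $a(v,v)^{1/2}$ and $S(q)^{1/2}$ are always uniformly stable [9].

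### 3.2. Two stability conditions

In [4], stability comes from the Hodge decomposition. The next lemma shows that an approximate projection onto the closed forms suffices.

**Lemma 3.2.** *Let $w\ge\gamma$ with $w,w^{-1}\in L^\infty$, and let $\Lambda\ge1$. Assume that*

(a) *$\|v\|_w^2\le\Lambda E(v)$ for all $v\in X$;*

(b) *for each $g\in L^2\Lambda^k$ there is $z\in V$ with $z-g\in\operatorname{dom}d^*$ such that*
$$
a(z,z)+\alpha^{-1}\|d^*(z-g)\|^2\le\Lambda\|g\|_w^2,\qquad \|z\|_w\le\Lambda\|g\|_w .
$$
*Then the preconditioner (1.1) satisfies $\kappa(\mathcal P_w\mathcal A)\lesssim\Lambda$.*

*Proof.* The norms are $\|v\|_V^2=\|v\|_w^2+\|dv\|^2$ and $\|q\|_Q^2=\alpha\|q\|^2+\|dq\|_{1/w}^2$, so $\|\mathcal A\|\le2$. Let $\mathcal A(u,p)=(F,G)$ have dual norm at most one. As $\mathcal A$ is symmetric, it suffices to show that $\|(u,p)\|_Y\lesssim\Lambda$.

Write $G(q)=\alpha(g_0,q)+(g,dq)$ with $\alpha\|g_0\|^2+\|g\|_w^2\le1$. The second equation says that $d^*(u-g)=\alpha(p+g_0)$. Take $z$ from (b). Then $v=u-z\in X$, and testing the first equation with $v$ gives
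$$
E(v)=F(v)-a(z,v)-\alpha^{-1}(d^*(z-g),d^*v)+(g_0,d^*v)\lesssim(\Lambda E(v))^{1/2}.
$$
Thus $E(v)\lesssim\Lambda$. By (a) and (b), $\|u\|_V\lesssim\Lambda$ and $a(u,u)+\alpha\|p\|^2\lesssim\Lambda$.

Finally, let $\|g'\|_w=1$ and take the corresponding $z'$ from (b). Then
$$
(dp,g')=F(z')-a(u,z')-(p,d^*(z'-g'))\lesssim\Lambda .
$$
Hence $\|dp\|_{1/w}\lesssim\Lambda$. ∎

For example, take $w=\varepsilon\sup\beta$ and let $z$ be the $L^2$ projection of $g$ onto $dQ$. By (2.2), this gives $\kappa\lesssim K$. For $\gamma=0$ it recovers [4, Theorem 4.4] on the cube.

The necessary condition follows. Its first half is a Schur complement comparison in the spirit of Zulehner [19], and its second half uses locality.

**Lemma 3.3.** *Let $\inf\gamma>0$, $0\ne v\in X$ and $0\ne q\in Q$. Let $s_v,s_q:\Omega\to\{\pm1\}$ be constant on the cells of a Cartesian grid, and suppose that $s_vv\in V$ and $s_qq\in Q$. Then every local $\mathcal P$ satisfies*
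$$
\kappa(\mathcal{PA})\ge\frac{(s_vv,s_q\,dq)}{\sqrt{E(v)S(q)}} .
$$

*Proof.* Scale both norms by a common factor so that $\|\mathcal A\|=1$ and $\|\mathcal A^{-1}\|=\kappa$. Let $(u,p)$ solve the problem with data $((v,\cdot)_V,0)$. Then $u\in X$, and the bilinear form of $E$ satisfies $E(u,\cdot)=(v,\cdot)_V$ on $X$. Hence $E(u)\le\kappa\|v\|_V^2$ and
$$
\|v\|_V^2=E(u,v)\le\kappa^{1/2}\|v\|_VE(v)^{1/2}.
$$
So $\|v\|_V^2\le\kappa E(v)$. In the same way, the data $(0,-(q,\cdot)_Q)$ give $\|q\|_Q^2\le\kappa S(q)$.

By locality, the two forms $(v\pm s_vv)/2$ are orthogonal. Thus $\|s_vv\|_V=\|v\|_V$, and likewise $\|s_qq\|_Q=\|q\|_Q$. The claim follows from $(s_vv,d(s_qq))\le\|s_vv\|_V\|s_qq\|_Q$. ∎

## 4. Analysis of the problem using a multiscale weight

Let $\gamma$ have contrast at most $K$, and extend $\beta$ evenly to $\mathbb T$. In Sections 4.1–4.3, functions on $\mathbb T$ are regarded as periodic functions on $\mathbb R^n$. Convolutions are taken over $\mathbb R^n$, and norms of periodic functions over one period.

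### 4.1. The weight

Let $r_0\le1$ be the largest integer power of two with $r_0^2\inf\beta\le1$, and set $r_j=2^{-j}r_0$. Let $J$ be the least integer with $2^J\ge C_0K$, where $C_0\ge1$ is an absolute constant fixed in Lemma 4.5. Then
$$
J\eqsim\ell,\qquad r_0^{-2}\le4\beta,\qquad r_J^2\beta\le K4^{-J}\le1 .\tag{4.1}
$$

Fix a smooth radial probability density $\eta$ supported in the unit ball, and put $\eta_r=r^{-n}\eta(\cdot/r)$. Let $\Gamma$ be the fundamental solution of $-\Delta$. By the mean value property, $\Gamma_j=\Gamma-\Gamma*\eta_{r_j}$ vanishes outside $B(0,r_j)$. We set
$$
Tg=dd^*(\Gamma_J*g).
$$
This is a dilate of a fixed matrix of Calderón–Zygmund operators, and it has range $r_J$.

We also use the probability density $\omega(x)=c_n\exp(-\sqrt{1+|x|^2}/(4n))$ and its dilates $\omega_j=r_j^{-n}\omega(\cdot/r_j)$. Direct differentiation shows that $G=\omega_j$, and hence every $G=\omega_j*\varphi$ with $\varphi\ge0$, satisfies
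$$
|\nabla G|\le\frac{G}{4nr_j},\qquad|\Delta G|\le\frac{G}{4r_j^2}.\tag{4.2}
$$
In particular, $G$ varies by a bounded factor over distances $\lesssim r_j$.

For $0\le j<J$, define $f_j$, $\mu_j$ and $w_j$ on $\mathbb T$ by
$$
-\Delta f_j+r_j^{-2}f_j=\beta(1-f_j)=:\mu_j,\qquad w_j=r_j^{-2}\,\omega_j*f_j .\tag{4.3}
$$
Elliptic regularity and the maximum principle give $f_j\in C^1$ and $0\le f_j\le1$. The function $r_j^2(1-f_j)$ is the landscape function [7] of $-\Delta+\beta+r_j^{-2}$.

For the scales below $r_J$, let $p=1+1/\ell$ and choose $A=A(n)\ge1$ with $\|M\|_{L^p\to L^p}\le A\ell$. For each dyadic cube $D\subset\mathbb R^n$ of side $r_J$ and centre $x_D$, we follow [17] and put
$$
u_D=\sum_{m\ge0}(2A\ell)^{-m}M^m(\beta1_D),\qquad
w_J(x)=C_1\sum_D\omega\Big(\frac{x-x_D}{r_J}\Big)u_D(x),
$$
where $C_1^{-1}=\min_{|y|\le\sqrt n}\omega(y)$. Our weight is
$$
W=\ell\,w_J+\sum_{j<J}w_j.\tag{4.4}
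$$
It is periodic and invariant under the reflections.

**Lemma 4.1.** *For $j<J$ and every $L^2$ form $g$,*
$$
\omega_j*\big(|\nabla f_j|^2+\mu_j+r_j^{-2}f_j\big)\le4w_j,\tag{4.5}
$$
$$
\beta\le w_J\lesssim r_J^{-2},\qquad r_J^{-n}\int_{B(x,r_J)}w_J\lesssim\omega_J*\beta(x),\tag{4.6}
$$
$$
\|Tg\|_{w_j}\lesssim\|g\|_{w_j},\qquad\|Tg\|_{w_J}\lesssim\ell\|g\|_{w_J}.\tag{4.7}
$$

*Proof.* By (4.2) and (4.3), $\omega_j*\mu_j\le\frac54w_j$. The equation also gives $|\nabla f_j|^2\le\frac12\Delta (f_j^2)+\mu_j$, so $\omega_j*|\nabla f_j|^2\le\frac{11}8w_j$. This proves (4.5).

The definition of $u_D$ yields
$$
\beta1_D\le u_D\le2\sup\beta,\qquad\|u_D\|_{L^p}\le2\|\beta1_D\|_{L^p},\qquad Mu_D\le2A\ell\,u_D .
$$
The pointwise bounds in (4.6) follow from the first property and (4.1). Since the conjugate exponent is $p'=\ell+1$, Hölder's inequality gives
$$
\int_{B(x,r_J)}u_D\lesssim(|D|\sup\beta)^{1/p'}\Big(\int_D\beta\Big)^{1/p}\le K^{1/p'}\int_D\beta\le e\int_D\beta .
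$$
Summing with the factors $\omega((x-x_D)/r_J)$ completes (4.6).

Let $D'$ be another cube of the same grid. Lemma 2.1 and the finite range of $T$ give
$$
\int_{D'}|Tg|^2u_D\lesssim\ell^2\int_{3D'}|g|^2u_D .
$$
The factor $\omega((x-x_D)/r_J)$ varies by a bounded factor on $3D'$, so it may be inserted on both sides. Summation over $D$ and $D'$ proves the second bound in (4.7). The first follows in the same way from the unweighted $L^2$ bound. ∎

**Lemma 4.2.** *Let $0\le i\le J$. Let $G=1$, or let $G=\omega_j*\varphi$ with $j<i$ and $0\le\varphi\in L^1(\mathbb T)$. Then*
$$
\int w_iv^2G\lesssim\int(|\nabla v|^2+\beta v^2)G\qquad\forall v\in H^1(\mathbb T).
$$
*Consequently, every $H^1$ form satisfies*
$$
\|v\|_W^2\lesssim\ell\,(\|\nabla v\|^2+\|v\|_\beta^2).\tag{4.8}
$$

*Proof.* We may assume that $v$ is smooth. Put $r=r_i$, so that $|\nabla G|\le G/(8nr)$. For $y\in\mathbb R^n$ we have $v(x)^2\le2v(x-y)^2+2|y|^2\int_0^1|\nabla v(x-sy)|^2ds$. Hence every periodic $u$ with $0\le u\lesssim r^{-2}$ satisfies
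$$
\int u(\cdot-y)\,v^2G\lesssim e^{|y|/(8nr)}\int\big(uv^2+r^{-2}|y|^2|\nabla v|^2\big)G.\tag{4.9}
$$
Integrating against $\omega_i(y)$, we obtain
$$
\int(\omega_i*u)v^2G\lesssim\int(uv^2+|\nabla v|^2)G.\tag{4.10}
$$

For $i=J$, apply (4.9) to $u=w_J(\cdot+y)$ and average over $|y|\le r$. Then use (4.6), followed by (4.10) with $u=\beta$.

For $i<J$, write $f=f_i$ and $F=f+f^2/2$. Test (4.3) with $(1+f)v^2G$ and integrate the term $v^2\nabla F\cdot\nabla G$ by parts. This gives
$$
\begin{aligned}
\int\big(|\nabla f|^2+r^{-2}f(1+f)\big)v^2G={}&\int\beta(1-f^2)v^2G-2\int(1+f)\,v\,\nabla f\cdot\nabla v\;G\\
&+\int F\,(2v\nabla v\cdot\nabla G+v^2\Delta G).
\end{aligned}
$$
The second term on the right is at most $\int(|\nabla f|^2v^2+4|\nabla v|^2)G$. By (4.2) and $F\le\frac32f$, the third is at most $\int(\frac12r^{-2}fv^2+|\nabla v|^2)G$. Therefore
$$
\int r^{-2}fv^2G\le\int(2\beta v^2+10|\nabla v|^2)G .
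$$
Now apply (4.10) with $u=r^{-2}f$. ∎

### 4.2. An approximate Hodge projection

For an $L^2$ form $g$ of any degree on $\mathbb T$, define
$$
\mathcal E_g(z)=\|z\|_\beta^2+\|dz\|^2+\|d^*(z-g)\|^2 .
$$
We start from the closed form
$$
z^\circ=dd^*(\Gamma_0*g)=Tg+\sum_{j<J}d\psi_j,\qquad\psi_j=d^*\big((\Gamma_j-\Gamma_{j+1})*g\big).
$$
The kernel $\Gamma_j-\Gamma_{j+1}$ equals $r_j^{2-n}$ times a fixed smooth function of $x/r_j$, supported in the unit ball. Hence, for $0\le m\le3$,
$$
r_j^{2m-2}|\nabla^m\psi_j(x)|^2\lesssim r_j^{-n}\int_{B(x,r_j)}|g|^2\lesssim G_j(x),\qquad G_j:=\omega_j*|g|^2.\tag{4.11}
$$
Moreover, $d^*(z^\circ-g)=-d^*(\eta_{r_0}*g)$, which has norm $\lesssim r_0^{-1}\|g\|\lesssim\|g\|_W$. Thus
$$
\mathcal E_g(z)\lesssim\|z\|_\beta^2+\|\nabla(z-z^\circ)\|^2+\|g\|_W^2\qquad\text{whenever }z-z^\circ\in H^1.\tag{4.12}
$$
We shall also use the Cauchy–Schwarz bound
$$
\ell\|g\|_{w_J}+\sum_{j<J}\|g\|_{w_j}\lesssim\sqrt\ell\,\|g\|_W.\tag{4.13}
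$$

**Lemma 4.3.** *For every $g$ there is $z$ with $\mathcal E_g(z)\lesssim\ell\|g\|_W^2$ and $\|z\|_W\lesssim\ell\|g\|_W$.*

*Proof.* Let $z_j=(1-f_j)d\psi_j$ and $z=Tg+\sum_{j<J}z_j$. Since $\omega_j$ is even, (4.5) gives
$$
\int\big(|\nabla f_j|^2+\mu_j+r_j^{-2}f_j\big)G_j\le4\|g\|_{w_j}^2 .
$$
Together with (4.11), this yields $\|\nabla(z_j-d\psi_j)\|\lesssim\|g\|_{w_j}$. Lemma 4.2, applied with $v=1-f_j$ and $G=G_j$, also yields
$$
\|z_j\|_{w_i}\lesssim\|g\|_{w_j}\qquad(j<i\le J).
$$
For $i\le j$, the weight $w_i$ varies by a bounded factor on balls of radius $r_j$. The first bound in (4.11) then gives $\|z_j\|_{w_i}\lesssim\|g\|_{w_i}$.

Summing over $j$ and using (4.7) and (4.13), we find
$$
\|\nabla(z-z^\circ)\|+\|z\|_{w_J}\lesssim\sqrt\ell\,\|g\|_W,\qquad
\|z\|_{w_i}\lesssim\ell\|g\|_{w_i}+\sqrt\ell\,\|g\|_W\quad(i<J).
$$
The first claim follows from (4.12) and $\beta\le w_J$. The second follows by squaring and summing according to (4.4). ∎

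### 4.3. Keeping the projection closed

A bound that is uniform in $\alpha$ will follow once $dz=0$. We therefore modify the potentials $\psi_j$ instead of their differentials. In three dimensions this requires a map that collapses a given family of balls. The balls may overlap and may have very different sizes.

**Lemma 4.4.** *Let $N\ge1$ be an integer. Let $B(x_l,\rho_l)$ be finitely many balls in $\mathbb R^3$ with $\sigma=\sum_l\rho_l$ and $\rho_l\ge2^{-N}\sigma$. There is a smooth $\Phi:\mathbb R^3\to\mathbb R^3$, constant on each ball and equal to the identity outside a bounded set, with*
$$
|\nabla\Phi|\lesssim1,\qquad\|\nabla^2\Phi\|_{L^2(\mathbb R^3)}^2\lesssim N^4\sigma .
$$

*Proof.* For $0\le j\le N$, put $s_j=2^{-j}\sigma$ and $R_j=2(N+1)s_j$. Let $\mathcal B_j$ be the family of balls $B(x_l,\rho_l+\min\{\rho_l,4R_j\})$. Their diameters sum to at most $4\sigma$.

Let $\varrho_j(x,y)$ be the infimum, over polygonal paths from $x$ to $y$, of the length travelled outside these balls. Then $\varrho_j(x,y)\le\varrho_{j+1}(x,y)\le|x-y|$. Mapping a path by $z\mapsto|z-x|$ shows that
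$$
\varrho_j(x,y)\ge r-\sum_{B\in\mathcal B_j,\ B\cap B(x,r)\ne\emptyset}\operatorname{diam}B\qquad(0<r\le|x-y|).\tag{4.14}
$$

*A covering estimate.* Consider a subfamily of some $\mathcal B_j$ with diameters at most $16R$, and let $0<\theta\le\frac12$. Call $x$ *$(\theta,R)$-bad* if, for some $r\le R$, the members meeting $B(x,r)$ have total diameter greater than $\theta r$. Otherwise call $x$ good. The bad set is bounded, and we claim that its volume is $\lesssim R^2\sigma/\theta$.

Indeed, the points within distance $\operatorname{diam}B$ of some member $B$ occupy volume $\lesssim R^2\sigma$. For any other bad point, all members meeting $B(x,r)$ lie in $B(x,2r)$. A disjoint family of such balls $B(x,2r)$ has $\sum r\le4\sigma/\theta$. Vitali's covering lemma proves the claim.

We construct the first component of $\Phi$; the others are analogous. Let $\phi_{-1}$ be the first coordinate function, and let $L_j=2(1+1/N)^j\le2e$. We will find functions $u_j$ that are $L_j$-Lipschitz for $\varrho_j$ and such that, with $\phi_j=\eta_{s_j}*u_j$, the difference $u_j-\phi_{j-1}$ has bounded support and
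$$
\|u_j-\phi_{j-1}\|^2\lesssim N^3s_j^4\sigma.\tag{4.15}
$$
We use McShane's theorem [14]: a real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant.

*The first step.* Apply the covering estimate to $\mathcal B_0$ with $(\theta,R)=(\frac12,8\sigma)$. By (4.14), a good point $x$ satisfies $\varrho_0(x,y)\ge|x-y|/2$ for all $y$. Let $u_0$ be a McShane extension of $\phi_{-1}$ from the good set. Then $u_0-\phi_{-1}$ is 3-Lipschitz in the Euclidean metric and vanishes outside a set of volume $\lesssim\sigma^3$. It is therefore $O(\sigma)$, and (4.15) holds for $j=0$.

*The inductive step.* The function $\phi_j$ is $L_j$-Lipschitz in the Euclidean metric, and $|\phi_j-u_j|\le L_js_j$. Apply the covering estimate with $\theta=1/(N+1)$ and $R=R_j$ to those members of $\mathcal B_{j+1}$ for which $\rho_l<4R_j$. The bad set has volume $\lesssim N^3s_j^2\sigma$. We claim that good points $x,y$ satisfy
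$$
|\phi_j(x)-\phi_j(y)|\le L_{j+1}\varrho_{j+1}(x,y).
$$

Comparison with $u_j$ proves this if $\varrho_{j+1}(x,y)\ge2Ns_j=(1-\theta)R_j$, or if $\phi_j=u_j$ at both points. In the remaining case we may assume that $\phi_j(x)\ne u_j(x)$. Then $B(x,R_j)$ meets no member of $\mathcal B_{j+1}$ with $\rho_l\ge4R_j$. Otherwise $B(x,s_j)$ would lie in the corresponding member of $\mathcal B_j$, on which $u_j$ is constant. Hence (4.14) gives
$$
(1-\theta)\min\{|x-y|,R_j\}\le\varrho_{j+1}(x,y)<(1-\theta)R_j .
$$
It follows that $|x-y|\le(1+1/N)\varrho_{j+1}(x,y)$, which proves the claim.

Extend $\phi_j$ from the good set by McShane's theorem, and truncate the extension between $u_j-L_js_j$ and $u_j+L_js_j$. The result $u_{j+1}$ is $L_{j+1}$-Lipschitz for $\varrho_{j+1}$. It equals $\phi_j$ on the good set and differs from it by $O(s_j)$ elsewhere. This proves (4.15).

*Conclusion.* The function $u_N$ is constant on $B(x_l,\rho_l+s_N)$, so $\phi_N$ is constant on $B(x_l,\rho_l)$. Also $|\nabla\phi_N|\le2e$. Radial mollification preserves $\phi_{-1}$, and hence
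$$
\phi_N-\phi_{-1}=\sum_{j=0}^N\eta_{s_N}*\dots*\eta_{s_j}*(u_j-\phi_{j-1}).
$$
By (4.15), Lemma 2.2 applies with $a_j^2\eqsim N^3\sigma$. Thus $\phi_N$ is the required component. ∎

**Lemma 4.5.** *Let $n\in\{2,3\}$, and put $\lambda_2=1$ and $\lambda_3=\ell^{5/2}$. For every $g$ there is $\tilde z$ with*
$$
d\tilde z=0,\qquad\mathcal E_g(\tilde z)\lesssim\lambda_n^2\ell\|g\|_W^2,\qquad\|\tilde z\|_W\lesssim\lambda_n\ell\|g\|_W .
$$

*Proof.* The last bound follows from the second. Indeed, let $z$ be as in Lemma 4.3. Then (2.1) and (4.8) give $\|\tilde z-z\|_W^2\lesssim\ell(\mathcal E_g(z)+\mathcal E_g(\tilde z))$.

*Localization.* Fix $j<J$ and put $r=r_j$. A smooth partition of unity gives $\psi_j=\sum_D\psi_D$, where $D$ runs over the dyadic cubes of side $r$ and $\psi_D$ is supported in $2D$. Let $g_D^2$ be the mean of $|g|^2$ over $4D$, and set
$$
m_D=r^nw_j(x_D),\qquad B_D=\bar B(x_D,4r),\qquad F_D=B_D\cap\{f_j\ge\tfrac12\}.
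$$
We regard $\mu_j$ as a measure. By (4.11), (4.2) and (4.5),
$$
|\nabla^m\psi_D|\lesssim r^{1-m}g_D\ \ (m\le3),\qquad\sum_Dm_Dg_D^2\lesssim\|g\|_{w_j}^2,\qquad\mu_j(B(x_D,5r))\lesssim m_D,
$$
where the sum is over one period.

We will choose smooth forms $\tilde\psi_D$, periodically in $D$, that are supported in $B_D$ and satisfy $|\nabla\tilde\psi_D|\lesssim g_D$ everywhere and $\nabla\tilde\psi_D=0$ on $F_D$. Since $\beta\le2\mu_j$ on $B_D\setminus F_D$, they satisfy $\|d\tilde\psi_D\|_\beta^2\lesssim m_Dg_D^2$.

Put $\tilde\psi_j=\sum_D\tilde\psi_D$ and $\tilde z=Tg+\sum_jd\tilde\psi_j$, which is closed. Bounded overlap, (4.7) and (4.13) give $\|\tilde z\|_\beta^2\lesssim\ell\|g\|_W^2$. By (4.12), it remains to arrange that
$$
\Big\|\nabla^2\sum_j(\tilde\psi_j-\psi_j)\Big\|^2\lesssim\lambda_n^2\ell\|g\|_W^2.\tag{4.16}
$$

*The set $F_D$.* Write $f_j=\Upsilon*\mu_j$, where $\Upsilon$ is the fundamental solution of $-\Delta+r^{-2}$. For $|y|\ge r$ we have $\Upsilon(y)\lesssim r^2\omega_j(y)$. For $|y|\le r$ we have $\Upsilon(y)\lesssim\log(2r/|y|)$ if $n=2$, and $\Upsilon(y)\lesssim|y|^{-1}$ if $n=3$.

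By (4.1), the region $|y|\le r_J$ contributes $\lesssim(J+1)K4^{-J}\le1/C_0$ to the convolution. Fix $C_0$ so that this contribution is at most $\frac14$. The other two regions then give
$$
1\lesssim r^{2-n}m_D+\sum_{i=j}^{J-1}r_i^{2-n}\mu_j(B(x,r_i))\qquad\forall x\in F_D.\tag{4.17}
$$

*The case $n=2$.* Let $\tilde\psi_D=\psi_D$ if $F_D$ is empty, and $\tilde\psi_D=0$ otherwise. In the second case, (4.17) gives $\ell m_D\gtrsim1$. Therefore
$$
\|\nabla^m(\tilde\psi_j-\psi_j)\|^2\lesssim r_j^{4-2m}\ell\|g\|_{w_j}^2\qquad(m=1,3),
$$
and Lemma 2.2 proves (4.16).

*The case $n=3$.* By bounded overlap and (4.13), it suffices to achieve
$$
\|\nabla^2(\tilde\psi_D-\psi_D)\|^2\lesssim\ell^5m_Dg_D^2.\tag{4.18}
$$
Let $c>0$ be a sufficiently small absolute constant. If $F_D$ is empty, take $\tilde\psi_D=\psi_D$. Otherwise, if $\ell^5m_D\ge cr$, take $\tilde\psi_D=0$. Then (4.18) holds because $\|\nabla^2\psi_D\|^2\lesssim rg_D^2$.

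In the remaining case, the first term on the right of (4.17) can be absorbed. Each $x\in F_D$ then has a radius $r_i\in[r_J,r]$ with $r_i\lesssim\ell\mu_j(B(x,r_i))$. By Vitali's lemma, $F_D$ is covered by finitely many balls of radii at least $r_J$ and total radius $\sigma\lesssim\ell m_D$. For small $c$ we have $\sigma\le r$. Lemma 4.4 with $N=J$ gives a map $\Phi$ with $\nabla\Phi=0$ on $F_D$ and
$$
b^2:=\|\nabla^2\Phi\|^2\lesssim\ell^5m_D\le cr .
$$
Add a constant to $\Phi$ so that $H=\Phi-\mathrm{id}$ vanishes at $x_D$. The Sobolev and Morrey inequalities give $\|\nabla H\|_{L^6}\lesssim b$ and $|H(x)|\lesssim b|x-x_D|^{1/2}$. For small $c$, it follows that $|\Phi(x)-x_D|\ge2r$ outside $B_D$, so that $\Phi(x)\notin2D$ there.

Let $\tilde\psi_D=\psi_D\circ\Phi$, composed coefficient by coefficient. This form has the required support and gradient. Since $\nabla\Phi$ is bounded, the chain rule gives
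$$
|\nabla^2(\tilde\psi_D-\psi_D)|\lesssim g_D\big(|\nabla^2H|+r^{-1}|\nabla H|+r^{-2}|H|\big).
$$
Each term in parentheses has $L^2(B_D)$ norm $\lesssim b$. This proves (4.18). ∎

### 4.4. A norm-equivalent preconditioner

Lemmas 3.2, 4.2, 4.3 and 4.5 now combine into our first main result.

**Theorem 4.6.** *Let $\Omega=(0,1)^n$, $1\le k\le n-1$ and $\alpha>0$, and let $\gamma$ have contrast at most $K\ge3$. With $W$ from (4.4) and $w=\lambda W/(1+\alpha)$, the local preconditioner (1.1) satisfies*
$$
\kappa(\mathcal P_w\mathcal A)\lesssim\lambda\log K
$$
*for each of the following choices:*

1. *$n\ge2$ and $\lambda=\sqrt t$;*
2. *$n=2$ and $\lambda=1$;*
3. *$n=3$ and $\lambda=(\log K)^{5/2}$.*

*Proof.* The weight is bounded, and $w\ge\varepsilon\beta=\gamma+\varepsilon$. We verify Lemma 3.2 with $\Lambda\eqsim\lambda\ell$. Condition (a) follows from (2.2) and (4.8).

For (b), extend $g$ invariantly. It suffices to construct $z$ on $\mathbb T$, because averaging $z$ over the reflections increases none of the quantities involved. Write $\mathcal L=a(z,z)+\alpha^{-1}\|d^*(z-g)\|^2$, and note that $\|g\|_w^2=\varepsilon\lambda\|g\|_W^2$.

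In case 1, take $z$ from Lemma 4.3. Since $(1+\alpha)(1+\alpha^{-1})\le4t$,
$$
\mathcal L\le(1+\alpha^{-1})\mathcal E_g(z)\lesssim t\ell\lambda^{-1}\|g\|_w^2=\lambda\ell\|g\|_w^2 .
$$

In cases 2 and 3 with $\alpha\ge1$, take the closed form of Lemma 4.5. Then $\mathcal L\le2\varepsilon\mathcal E_g(z)\lesssim\lambda\ell\|g\|_w^2$.

If instead $\alpha\le1$, apply Lemma 4.5 to the Hodge dual $\star g$ and put $z=g-\star^{-1}\tilde z$. Then $d^*(z-g)=0$ and $\|dz\|=\|d^*(\tilde z-\star g)\|$. Since $\varepsilon\ge\frac12$, we obtain
$$
\mathcal L\lesssim\|g\|_\beta^2+\mathcal E_{\star g}(\tilde z)\lesssim\lambda\ell\|g\|_w^2 .
$$
In every case, the same lemmas give $\|z\|_w\lesssim\lambda\ell\|g\|_w$. ∎

## 5. Lower bounds

We apply Lemma 3.3 to a nearly constant field $v$ and a periodic array of dipoles $q$. Away from the inclusions, $v\cdot dq$ changes sign from quadrant to quadrant. A local norm does not notice if these signs are reversed, and after the reversal every dyadic annulus contributes about the same amount. Since $\kappa\ge1$, we may assume throughout that $K$ is large.

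### 5.1. A periodic array of dipoles

Let $Z=(-\frac12,\frac12)^n$, $I=(1,3,\dots,k+1)$ and $I'=(2,3,\dots,k+1)$. For $k=1$, this means $I=(1)$ and $I'=(2)$. Let $P\subset B(0,\delta)$ be a centred axis-parallel ellipsoid, with $\delta$ small. Let $\mu$ be the probability density on $P$ obtained from $\eta$ by rescaling the axes, so that $\int\mu^2\eqsim|P|^{-1}$. Extend it by
$$
\mu(y+m)=(-1)^{\sum_{i\in I}m_i}\mu(y),\qquad y\in Z,\ m\in\mathbb Z^n .
$$

Let $U$ be the mean-zero, $2\mathbb Z^n$-periodic solution of $-\Delta U=\mu$. It obeys the same sign rule and is even in each variable. On $Z$, the difference $U-\Gamma*(\mu1_Z)$ and its first two derivatives are $O(1)$. Define
$$
\hat q=d^*(U\,dy_I),\qquad\hat\phi=d(U\,dy_I),\qquad\text{so that}\quad d\hat q+d^*\hat\phi=\mu\,dy_I.\tag{5.1}
$$
The only component of $\hat q$ without a factor $dy_1$ has coefficient $-\partial_1U$. Hence $\hat q$ has zero tangential trace on the planes $y_1\in\mathbb Z$, and $dy_{I'}\cdot d\hat q=-\partial_1\partial_2U$.

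Let $\hat v$ be a smooth $\mathbb Z^n$-periodic $k$-form that equals $dy_{I'}$ near $\partial Z$ and has zero tangential trace on $y_2=0$. For $\tau>0$, let $\hat\gamma$ be the $\mathbb Z^n$-periodic function equal to $K\tau$ on $P$ and to $\tau$ on $Z\setminus P$. Put
$$
\hat E=\int_Z\hat\gamma|\hat v|^2+|d\hat v|^2+\alpha^{-1}|d^*\hat v|^2,\qquad
\hat S=\int_Z\alpha|\hat q|^2+|\hat\phi|^2+\frac{\mu^2}{K\tau},
$$
$$
\hat b=-\int_Z\operatorname{sgn}(y_1y_2)\,\hat v\cdot d\hat q .
$$

**Lemma 5.1.** *Let $y=Nx-(\frac12,\dots,\frac12)$ and $\gamma(x)=N^2\hat\gamma(y)$. For all sufficiently large integers $N$, every local $\mathcal P$ satisfies $\kappa(\mathcal{PA})\gtrsim\hat b\,(\hat E\hat S)^{-1/2}$.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$. Coefficient by coefficient, set
$$
v(x)=\chi(x)\hat v(y),\qquad q(x)=N^{-1}\hat q(y),\qquad\phi(x)=N^{-1}\hat\phi(y).
$$
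By periodic averaging, $N^{-2}E(v)\to\hat E\int\chi^2$.

The form $U\,dy_I$ is invariant under reflection in the cell faces, so $\phi\in\operatorname{dom}d^*$. By (5.1),
$$
(v',dq)=(v',\mu(y)\,dx_I)-(dv',\phi)\qquad\forall v'\in V .
$$
The Cauchy–Schwarz inequality now gives $S(q)\le N^{-2}\hat S$.

On the cell $y\in m+Z$, define
$$
s_q=(-1)^{m_1}\operatorname{sgn}(y_1-m_1),\qquad
s_v=-(-1)^{m_3+\dots+m_{k+1}}\operatorname{sgn}(y_2-m_2).
$$
The sign $s_q$ jumps only across the planes $y_1\in\mathbb Z$. The sign $s_v$ jumps only across the planes $y_2\in\mathbb Z$ and across cell faces normal to a direction in $I'$. The tangential traces of $q$ and $v$, respectively, vanish there. Hence $s_qq\in Q$ and $s_vv\in V$.

Finally, $s_vs_q\,\hat v\cdot d\hat q$ is $\mathbb Z^n$-periodic with mean $\hat b$, so $(s_vv,s_q\,dq)\to\hat b\int\chi$. Apply Lemma 3.3. ∎

For the constant form $\hat v=dy_{I'}$ we can evaluate $\hat b$. Write $y=(y_1,y_2,y'')$ and integrate over the four quadrants:
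$$
\int_Z\operatorname{sgn}(y_1y_2)\,\partial_1\partial_2U=4\int_{(-1/2,1/2)^{n-2}}U(0,0,y'')\,dy''+O(1)\gtrsim\log\frac1\delta.\tag{5.2}
$$
For $n=2$, the middle integral means $U(0)\ge\frac1{2\pi}\log\frac1\delta-O(1)$. For $n\ge3$, we used that $\Gamma*(\mu1_Z)$ is positive and is $\gtrsim|y|^{2-n}$ for $|y|\ge\delta$.

### 5.2. Test case 1: small balls

**Theorem 5.2.** *Let $\Omega=(0,1)^n$, $1\le k\le n-1$, $\alpha>0$ and $K\ge3$. There is a coefficient $\gamma$, taking two positive values with ratio $K$, for which every local block diagonal preconditioner satisfies*
$$
\kappa(\mathcal{PA})\gtrsim\log K .
$$

*Proof.* Take $\delta=K^{-1/n}$, $P=B(0,\delta)$ and $\hat v=dy_{I'}$. Then $K|P|\eqsim1$, so $\hat E\lesssim\tau$. The forms $\hat q$ and $\hat\phi$ do not depend on $\tau$, so $\hat S\lesssim\tau^{-1}$ for small $\tau$. Apply Lemma 5.1 and (5.2). ∎

**Remark 5.3.** For the same coefficient, the weight $w=\gamma+\varepsilon$ gives $\kappa(\mathcal P_w\mathcal A)\gtrsim K$. Indeed, forms $v$ with $\|dv\|/\|v\|\to\infty$ show that $\|\mathcal A\|\ge1$ in these norms. The proof of Lemma 3.3 then gives $\kappa\ge\|q\|_Q^2/S(q)$. Here $S(q)\lesssim(N^2\tau)^{-1}$, whereas for large $N$
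$$
N^2\tau\|q\|_Q^2\gtrsim\int_{Z\setminus P}|\partial_1\partial_2U|^2\gtrsim\delta^{-n}=K .
$$

The lower bound persists after discretization, even if the weights depend on the mesh.

**Corollary 5.4.** *Fix a bound on the shape regularity. In Theorem 5.2, $N$ can be chosen so that the following holds on all sufficiently fine simplicial meshes that obey this bound and refine the Cartesian grid of width $1/(2N)$. For the Galerkin discretization by Whitney forms, every positive definite block diagonal $\mathcal P_h$ whose inverse is assembled from symmetric element matrices satisfies $\kappa(\mathcal P_h\mathcal A_h)\gtrsim\log K$.*

*Proof.* Assembled norms are unchanged by elementwise changes of sign that preserve conformity. Lemma 3.3 therefore holds with the discrete Schur complements $E_h$ and $S_h\le S$.

Let $v_h$ and $q_h$ be the canonical interpolants of the smooth forms $v=\chi\,dx_{I'}$ and $q$. They retain the vanishing traces, and they converge in the graph norms. Local interpolation and inverse estimates give, for every discrete $p_h$,
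$$
(v_h,dp_h)=(d^*v,p_h)+(v_h-v,dp_h)\le C\|p_h\|,
$$
with $C$ independent of $h$ and $N$. Hence $\limsup_{h\to0}E_h(v_h)\le a(v,v)+C^2/\alpha$. After division by $N^2$, the last term vanishes as $N\to\infty$. The proof of Lemma 5.1 now applies. ∎

### 5.3. Test case 2: needles

For $n\ge3$, a gradient field transverse to a thin needle can be cut off near the needle at small cost. At the same time, the needle carries a dipole along its axis. This gives a further loss when $\alpha$ is far from one.

**Theorem 5.5.** *Let $\Omega=(0,1)^n$, $n\ge3$ and $K\ge3$. Suppose that $k=1$ and $\alpha\ge1$, or that $k=n-1$ and $\alpha\le1$. There is a coefficient $\gamma$, taking two positive values with ratio $K$, for which every local block diagonal preconditioner satisfies*
$$
\kappa(\mathcal{PA})\gtrsim
\begin{cases}
\min\{t,\log K\}^{1/2}\,\log K,&n=3,\\[2pt]
\min\{t,K^{1/(4n)}\}^{1/2}\,\log K,&n\ge4.
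\end{cases}
$$

*Proof.* Let $(i,i')=(1,2)$ if $k=1$, and $(i,i')=(2,1)$ if $k=n-1$. Let $y'$ collect the coordinates other than $y_i$. Put $\delta=K^{-1/(2n)}$, $\rho=\delta^2$ and $L=\log(\delta/\rho)\eqsim\ell$, and take
$$
P=\{y_i^2/\delta^2+|y'|^2/\rho^2<1\}.
$$
Set $(c,\vartheta)=(\delta/L,\,1/L)$ if $n=3$, and $(c,\vartheta)=(\delta\rho^{n-3},\,\delta^{1/2})$ if $n\ge4$. The number $c$ measures the capacity of the needle.

*The dipole.* We claim that
$$
\int_Z|\nabla U|^2\lesssim\frac1c,\qquad\int_Z|\partial_iU|^2\lesssim\frac\vartheta c.\tag{5.3}
$$
It suffices to treat $\Gamma*(\mu1_Z)$. The squared Fourier transform of $\mu1_Z$ is $\lesssim(1+\delta|\xi_i|)^{-2n}(1+\rho|\xi'|)^{-2n}$. We must integrate this against $|\xi|^{-2}$ and against $\xi_i^2|\xi|^{-4}$.

For $n=3$, the integrals over $\xi'$ are $\lesssim\log(2+1/(\rho|\xi_i|))$ and $\lesssim1$. Integration over $\xi_i$ gives $L/\delta$ and $1/\delta$. For $n\ge4$, bound the two multipliers by $|\xi'|^{-2}$ and $|\xi_i|^{1/2}|\xi'|^{-5/2}$. This gives $\delta^{-1}\rho^{3-n}$ and $\delta^{-3/2}\rho^{7/2-n}$. Thus (5.3) holds.

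If $k=1$, then $|\hat q|=|\partial_iU|$ and $|\hat\phi|\le|\nabla U|$. If $k=n-1$, then $|\hat\phi|=|\partial_iU|$ and $|\hat q|\le|\nabla U|$. Choose $\tau=c\min\{1,\alpha^{-1}\}$. Since $(K|P|)^{-1}\eqsim\delta\lesssim\vartheta$, both cases give
$$
\tau\hat S\lesssim\vartheta+t^{-1}.\tag{5.4}
$$

*The transverse field.* Let $\zeta\in C_c^\infty(-2,2)$ be even, with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Define $h=1-\zeta(y_i/\delta)\nu(y')$, where
$$
\nu=\zeta\big(1+L^{-1}\log_+(|y'|/\rho)\big)\quad(n=3),\qquad\nu=\zeta(|y'|/\rho)\quad(n\ge4).
$$
The function $h$ is smooth and even in each variable. It vanishes on $P$ and equals one outside $B(0,3\delta)$.

Let $\varphi=hy_{i'}$. On $Z$, take $\hat v=d\varphi$ if $k=1$, and $\hat v=\star d\varphi$ if $k=n-1$. This form is $O(1)$, vanishes on $P$, and equals $dy_{I'}$ outside $B(0,3\delta)$. Its tangential trace on $y_2=0$ vanishes, because there $\varphi=0$ in the first case and $\partial_2\varphi=0$ in the second.

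For $n=3$, the function $\Delta\varphi$ is supported in $\{|y_i|\le2\delta,\ |y'|\le\delta\}$, and
$$
|\Delta\varphi|\lesssim\frac{1_{\{|y'|\ge\rho\}}}{L|y'|}+\frac{|y'|\log(\delta/|y'|)}{L\delta^2}.
$$
For $n\ge4$, it is $O(1/\rho)$ and is supported in a set of volume $\lesssim\delta\rho^{n-1}$. In both cases $\int_Z|\Delta\varphi|^2\lesssim c$. The form $\hat v$ is closed for $k=1$ and coclosed for $k=n-1$. Therefore $\hat E\lesssim\tau$.

*The pairing.* By (5.1), $|d\hat q|\le|\mu|+|\nabla\partial_iU|$ in both cases. Placing the derivative $\partial_i$ on $\mu$, we get
$$
\int_{B(0,3\delta)}|d\hat q|\lesssim1+\delta\|\partial_i\mu\|_{L^1(Z)}\lesssim1 .
$$
Hence $\hat b$ differs from the integral in (5.2) by $O(1)$, and $\hat b\gtrsim\ell$. Lemma 5.1 and (5.4) give $\kappa\gtrsim\ell(\vartheta+t^{-1})^{-1/2}$, as claimed. ∎

Theorems 4.6, 5.2 and 5.5 together prove (1.3) and the table in the introduction.

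## 6. Conclusion

The passage from fitted to local norms in [4] costs only a constant for the Hodge Laplacian itself. With a scalar zero-order term of contrast $K$ on the unit cube, and for $1\le k\le n-1$, its worst-case cost is of exact order $\log K$ for each fixed $\alpha$. This order is reached within the block structure of [4] by changing one scalar weight, and no other local norms improve it. The order is uniform in $\alpha$ in two dimensions, but not in three. A preconditioner that is robust for all such coefficients must be nonlocal or give up the block diagonal form. Methods built on a discrete codifferential, such as [5], are therefore not covered by the lower bounds.

Two gaps remain. In three dimensions we have not determined the exponent of $\log K$ for the worst $\alpha$; it lies between $3/2$ and $7/2$. Furthermore, the upper bounds are proved on the continuous level with exact inversion of the blocks. We have not proved a discrete counterpart, nor analyzed the cost of computing the weight and inverting the blocks.

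## References

[1] D. N. Arnold, G. David, M. Filoche, D. Jerison, S. Mayboroda. Localization of eigenfunctions via an effective potential. *Comm. Partial Differential Equations* 44 (2019), 1186–1216.

[2] D. N. Arnold, R. S. Falk, R. Winther. Finite element exterior calculus, homological techniques, and applications. *Acta Numer.* 15 (2006), 1–155.

[3] D. N. Arnold, L. Li. Finite element exterior calculus with lower-order terms. *Math. Comp.* 86 (2017), 2193–2212.

[4] W. M. Boon, J. Kraus, T. Luber, M. Lymbery. Fitted norm preconditioners for the Hodge Laplacian in mixed form. arXiv:2507.23586 (2025).

[5] L. Chen, Y. Wu, L. Zhong, J. Zhou. Multigrid preconditioners for mixed finite element methods of vector Laplacian. arXiv:1601.04095 (2016).

[6] D. Cioranescu, F. Murat. A strange term coming from nowhere. In: *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997, 45–93.

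[7] M. Filoche, S. Mayboroda. Universal mechanism for Anderson and weak localization. *Proc. Natl. Acad. Sci. USA* 109 (2012), 14761–14766.

[8] R. Hiptmair, J. Xu. Nodal auxiliary space preconditioning in H(curl) and H(div) spaces. *SIAM J. Numer. Anal.* 45 (2007), 2483–2509.

[9] Q. Hong, J. Kraus, M. Lymbery, F. Philo. A new practical framework for the stability analysis of perturbed saddle-point problems and applications. *Math. Comp.* 92 (2023), 607–634.

[10] T. P. Hytönen. The sharp weighted bound for general Calderón–Zygmund operators. *Ann. of Math.* 175 (2012), 1473–1506.

[11] J. Kraus, R. Lazarov, M. Lymbery, S. Margenov, L. Zikatanov. Preconditioning of weighted H(div)-norm and applications to numerical simulation of highly heterogeneous media. arXiv:1406.4455 (2014).

[12] A. K. Lerner, S. Ombrosi, C. Pérez. $A_1$ bounds for Calderón–Zygmund operators related to a problem of Muckenhoupt and Wheeden. *Math. Res. Lett.* 16 (2009), 149–156.

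[13] K.-A. Mardal, R. Winther. Preconditioning discretizations of systems of partial differential equations. *Numer. Linear Algebra Appl.* 18 (2011), 1–40.

[14] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[15] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Rational Mech. Anal.* 11 (1962), 40–49.

[16] C. E. Powell, D. Silvester. Optimal preconditioning for Raviart–Thomas mixed formulation of second-order elliptic problems. *SIAM J. Matrix Anal. Appl.* 25 (2003), 718–738.

[17] J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.* 106 (1984), 533–547.

[18] P. S. Vassilevski, U. Villa. A block-diagonal algebraic multigrid preconditioner for the Brinkman problem. *SIAM J. Sci. Comput.* 35 (2013), S3–S17.

[19] W. Zulehner. Nonstandard norms and robust estimates for saddle point problems. *SIAM J. Matrix Anal. Appl.* 32 (2011), 536–560.
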